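# Path-specific harm under sequential ignorability: Exact bounds and inference without a margin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct and indirect fractions negatively affected (FNA) measure how often a treatment lowers a unit's outcome along each causal pathway. Yan, Frauen, Schröder and Feuerriegel (2026) assume sequential ignorability, bound these fractions by covariate-assisted Makarov bounds, and give inference under a margin condition. Their bounds are sharp given two marginal distributions, but the assumptions imply more. We determine the exact identified intervals for any finite mediator and any real outcome, with no added assumption. A linear program of polynomial size computes them. For the indirect FNA, the worst-case loss of the Makarov bounds is of exactly the order of the largest atom of the mediator distribution. We also give a necessary and sufficient condition for the endpoints to have efficient influence functions, and confidence sets that remain valid when it fails. In the simulation design of Yan et al., the exact interval for indirect harm is more than a third shorter than theirs.

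## 1 Introduction

A treatment that helps on average can still leave some people worse off, and the FNA is the share of such people [2]. When the treatment acts partly through a mediator, the same question can be asked of each pathway. Yan et al. [1] introduced the direct and indirect FNA for this purpose. They identify the conditional distributions of the two nested potential outcomes being compared, and then optimise over all couplings of these distributions.

*Why can this be improved?* Most couplings do not come from a mediation model. The two outcomes in the direct comparison share a mediator value. Those in the indirect comparison coincide whenever the mediator does not move. Less obviously, a potential outcome may depend on the pair of potential mediators, but only in ways that neither mediator reveals alone.

**Illustrative examples.** • The Makarov interval for direct harm can be $[0,1]$ when the data identify the value $1/2$ (Section 4.2). • The Makarov lower bound on indirect harm can be $0$ when at least one unit in eight must be harmed (Example 4.1).

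**Our framework:** We let the coupling of the two potential mediators vary with each potential outcome, subject to one linear constraint. This captures sequential ignorability exactly. The dual of the resulting program supplies orthogonal scores for inference.

**Contributions:** ① We replace the bounds of [1, Proposition D.1] by the exact identified intervals under the same assumptions (Theorem 4.3). ② We determine the worst-case gap between the two for indirect harm, up to constants (Theorem 4.5). ③ For finite mediators, we extend Theorems 5.1 and 5.3 of [1] to the exact bounds and remove the margin condition (Theorems 5.2 and 5.3).

## 2 Related Work

• **Bounds on harm.** Makarov [5] and Rüschendorf [6] solved the problem with two given marginals. Fan and Park [7] and Kallus [2] added covariates, and Yan et al. [1] treated nested outcomes. ⇒ *These bounds use only the two marginals.*

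• **Individual effects in mediation.** The closest work is by Tofighi [4], who studies a tie-adjusted version of the indirect comparison. He shows that not every coupling of the nested marginals is attainable. For finite mediators and outcomes, he derives sharp optimal transport bounds when each potential outcome is independent of the *pair* of potential mediators. He also treats block independence and Gaussian models. Demuru, Musio and Dawid [8] bound probabilities of causation for a binary mediator with independent response mechanisms, and [9, 10] identify mediated probabilities of causation under monotonicity. ⇒ *These assumptions go beyond sequential ignorability, and transport bounds can be invalid without them (Example 4.2).*

• **Inference for bounds.** Khandamiryan and Semenova [11] estimate averages of conditional linear programs under a margin condition. Section 5 borrows two ideas. Validity through weak duality is due to Ji, Lei and Spector [12]. Sequential, variance-weighted estimation is due to Luedtke and van der Laan [13], who also characterised when an optimal policy value is differentiable. Our scores generalise those of [14]. ⇒ *We supply the bounded dual representation that makes these ideas apply to arbitrary outcomes here.*

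**Research gap.** We know of no earlier sharp bounds for the indirect FNA with a general finite mediator under sequential ignorability itself.

## 3 Problem setup

**Observed data.** We observe i.i.d. copies of $O=(X,A,M,Y)\sim P$. Covariates $X$ lie in a standard Borel space, $A\in\{0,1\}$, and $Y\in\mathbb R$, with larger values better. Except in Proposition 4.6, $M\in[K]=\{1,\dots,K\}$.

**Notation.** Let $\pi_a(x)=\Pr(A=a\mid X=x)$ and $g_a(m\mid x)=\Pr(M=m\mid A=a,X=x)$. For $r=(a,m)$, let $\nu_r(\cdot\mid x)$ be the law of $Y$ given $A=a$, $M=m$, $X=x$. Within a stratum we drop $x$ and write $p=g_0$, $q=g_1$. Let $\Pi(p,q)$ be the set of nonnegative matrices with row sums $p$ and column sums $q$.

**Nested potential outcomes.** Write $M(a)$ and $Y_r=Y(a,m)$ for the potential mediators and outcomes. Each FNA equals $\Pr(U<V)$. On the cell $\{M(0)=i,M(1)=j\}$ we have $U=Y_u$ and $V=Y_v$, where the indices depend on $(i,j)$ as follows.

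| Pathway | $U$ | $V$ | $u$ | $v$ |
|---|---|---|---|---|
| Direct | $Y(1,M(0))$ | $Y(0,M(0))$ | $(1,i)$ | $(0,i)$ |
| Indirect | $Y(1,M(1))$ | $Y(1,M(0))$ | $(1,j)$ | $(1,i)$ |
| Total | $Y(1,M(1))$ | $Y(0,M(0))$ | $(1,j)$ | $(0,i)$ |

**Makarov bounds.** For finite measures $\sigma,\tau$ on $\mathbb R$ of equal mass, put
$$
L(\sigma,\tau)=\sup_t\{\sigma(-\infty,t]-\tau(-\infty,t]\},\qquad
H(\sigma,\tau)=\sup_t\{\tau(-\infty,t]-\sigma(-\infty,t)\}.
$$
Let $L_0(x)$ and $H_0(x)$ be their values at the laws $(F_U,F_V)$ of $U$ and $V$ given $X=x$. With the left limit needed for atoms, the interval of [1] is
$$
[\,\mathbb E L_0(X),\ 1-\mathbb E H_0(X)\,].\tag{1}
$$

**Objective.** We seek the *identified set*: all values of $\Pr(U<V)$ in causal models that reproduce $P$ and satisfy the assumptions below.

## 4 Sharp bounds for path-specific FNA

### 4.1 What the assumptions identify

We use the assumptions of [1], which go back to [3].

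**Assumption 4.1.**

1. *Consistency:* $M=M(A)$ and $Y=Y(A,M)$.
2. *Sequential ignorability:* for all $a,a',m$, $\{Y(a',m),M(a)\}\perp A\mid X$ and $Y(a',m)\perp M(a)\mid A=a,X$.
3. *Overlap:* $0<\pi_1(X)<1$, and $g_1(m\mid X)>0$ whenever $g_0(m\mid X)>0$.

Where $g_a(m\mid x)=0$, the variable $Y(a,m)$ almost surely enters neither $U$ nor $V$. We replace it by an independent draw from an arbitrary $\nu_{a,m}$.

Call a law of $(M(0),M(1),(Y_r)_r)$ *admissible at $x$* if $(M(a),Y_r)\sim g_a\otimes\nu_r$ for every $a$ and $r$.

**Lemma 4.2.** *In a model that satisfies Assumption 4.1 and reproduces $P$, the conditional law given $X=x$ is admissible for almost every $x$. Every measurable family of admissible laws arises from such a model.*

*Proof.* See Appendix A. ∎

**Example 4.1 (Harm that the marginals miss).** Let $Y(1,1)=0$, let $Y(1,2)$ be a fair coin, and let $Y(1,3)=1$. Take $p=(\frac18,\frac34,\frac18)$ and $q=(\frac38,\frac14,\frac38)$. For the indirect pathway, $U$ and $V$ are both fair coins, so $L_0=0$. Given $Y(1,2)=1$, however, $U=0$ has probability $3/8$ and $V=0$ has probability $1/8$. Hence the indirect FNA is at least $1/8$.

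**Example 4.2 (Joint independence is a real restriction).** Split the middle level in two, so that $p=(\frac18,\frac38,\frac38,\frac18)$ and $q=(\frac38,\frac18,\frac18,\frac38)$. Let $Y(1,\cdot)=(0,\xi,1-\xi,1)$ for a fair coin $\xi$, and draw $M(0)\sim p$ independently. Under treatment, a unit at a middle level moves with probability $2/3$ to the outer level with the same outcome. All other units stay. Then $M(1)\sim q$ given $\xi$, so Assumption 4.1 holds, and nobody is indirectly harmed.

Suppose instead that each $Y(1,m)$ were independent of the pair $(M(0),M(1))$. At least a quarter of units have $M(1)=1\neq M(0)$, and at least half of those would be harmed. The resulting lower bound of at least $1/8$ excludes the true value.

### 4.2 Derivation of the sharp bounds

Let $\mathcal W(x)$ consist of all families $w=(w^r)_r$ of Borel maps $w^r:\mathbb R\to\Pi(p,q)$ such that
$$
\bar w:=\int w^r(y)\,\nu_r(dy)\quad\text{does not depend on }r.\tag{2}
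$$
One should read $w^r(y)$ as the law of $(M(0),M(1))$ given $Y_r=y$. Put $\rho^r_{ij}(dy)=w^r_{ij}(y)\nu_r(dy)$, a measure of mass $\bar w_{ij}$, and define
$$
\begin{aligned}
L_*(x)&=\inf_{w\in\mathcal W(x)}\ \sum_{(i,j):\,u\ne v}L(\rho^u_{ij},\rho^v_{ij}),\\
H_*(x)&=\inf_{w\in\mathcal W(x)}\Big\{\sum_{(i,j):\,u=v}\bar w_{ij}+\sum_{(i,j):\,u\ne v}H(\rho^u_{ij},\rho^v_{ij})\Big\}.
\end{aligned}\tag{3}
$$

**Theorem 4.3 (Sharp bounds).** *Under Assumption 4.1, the following hold for each pathway.*

*(a) The identified set is an interval with endpoints*
$$
\mathbb E L_*(X)\qquad\text{and}\qquad 1-\mathbb E H_*(X).
$$
*Moreover, $L_*\ge L_0$ and $H_*\ge H_0$.*

*(b) Let $\mathcal T\subset\mathbb R$ be finite and nonempty, and suppose every component of $\mathbb R\setminus\mathcal T$ has mass at most $\eta$ under every $\nu_r$. Restricting the thresholds in (3) to $\mathcal T\cup\{-\infty\}$ gives linear programs with $O(K^3|\mathcal T|)$ variables and constraints. Their values lie in $[L_*-K\eta,L_*]$ and $[H_*-K\eta,H_*]$.*

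*Proof.* See Appendix A. ∎

Quantiles provide such a grid with $|\mathcal T|\le 2K/\eta$. For a finite outcome, the support gives $\eta=0$, whereas enumerating response types takes $K^2|\mathcal T|^{2K}$ variables. Forcing each $w^r$ to be constant imposes the joint independence of [4] and reduces (3) to optimal transport.

**Corollary 4.4 (Closed forms).**

*(a) For the direct FNA,*
$$
L_*=\sum_m p_mL(\nu_{1,m},\nu_{0,m}),\qquad H_*=\sum_m p_mH(\nu_{1,m},\nu_{0,m}).\tag{4}
$$
*Up to closure, the joint identified set of the direct and indirect FNA is the product of their intervals.*

*(b) For the indirect FNA with mediator levels $\{0,1\}$, put $H_{ij}=H(\nu_{1,j},\nu_{1,i})$. Then*
$$
L_*=L_0,\qquad 1-H_*=\min(p_0,q_1)(1-H_{01})+\min(p_1,q_0)(1-H_{10}).
$$
*If the outcome laws are atomless, then*
$$
H_*-H_0=|p_1+q_1-1|+\min(p_0,p_1,q_0,q_1)\,(H_{01}+H_{10}).\tag{5}
$$

*Proof.* See Appendix A. ∎

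For example, take two equally likely levels with control outcomes uniform on $(0,1)$ and $(1,2)$, and let treatment swap these laws. Then (1) gives $[0,1]$ for direct harm, while (4) gives $\{1/2\}$. By (5), when both levels occur in both arms, the Makarov upper bound on indirect harm is sharp only if $p_1+q_1=1$ and $\nu_{1,0}=\nu_{1,1}$.

### 4.3 How much do the Makarov bounds lose?

The two examples differ only by splitting a mediator level, yet their sharp lower bounds differ. The next theorem shows that atom size is the relevant quantity.

**Theorem 4.5 (Order of the gap).** *Let $\omega(x)=\max_{a,m}g_a(m\mid x)$. For the indirect and total FNA, for every $K$ and all outcome laws,*
$$
0\le L_*-L_0\le112\,\omega,\qquad 0\le H_*-H_0\le112\,\omega.
$$
*For the indirect FNA and every $\omega\in(0,3/4]$, there are distributions with $L_*-L_0\ge\omega/6$ and distributions with $H_*-H_0\ge\omega$.*

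*Proof.* See Appendix B. ∎

No such bound holds under joint independence: the lower bound $1/8$ in Example 4.2 survives any further splitting of levels.

For an atomless mediator, assumptions at fixed $m$ do not even identify the nested marginals [4, Proposition 1]. We therefore impose them on the whole response function.

**Proposition 4.6 (Continuous mediators).** *Let $M$ be real, with atomless conditional laws $g_0\ll g_1$. Assume consistency and $0<\pi_1<1$. Assume $Y(a,m)=f_a(m,X,\xi)$ with $f_a$ Borel, where $(\xi,M(a))\perp A\mid X$ and $\xi\perp M(a)\mid X$ for each $a$. Then the sharp endpoints for the direct FNA are given by (4), with integrals in place of sums. Those for the indirect and total FNA are given by (1).*

*Proof.* See Appendix B. ∎

## 5 Estimation and inference

**Motivation: the margin condition.** Theorems 5.1 and 5.3 of [1] require unique optimal thresholds. They also require $F_U(\cdot\mid X)-F_V(\cdot\mid X)$ to take both signs almost surely. This excludes stochastic dominance, and hence every binary outcome.

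Throughout this section, $\pi_a\ge2\epsilon$ and $g_a\ge2\epsilon$ for a known $\epsilon>0$.

### 5.1 Efficient influence functions (EIFs) for the bounds

Let $\ell(y,y')=\mathbf 1\{y<y'\}$ when treating $L_*$, and $\ell(y,y')=\mathbf 1\{y\ge y'\}$ when treating $H_*$. A *step function* is a finite linear combination of indicators of open or closed half-lines. A *certificate* is an array $c=(c_{a,m,r})$ of step functions satisfying
$$
\sum_r\{c_{0,i,r}(y_r)+c_{1,j,r}(y_r)\}\le \ell(y_u,y_v)\quad\text{for all }i,j\text{ and }(y_r)_r.\tag{6}
$$
Its norm $\|c\|$ is the maximum over entries of the supremum norm plus the total variation. Its value is
$$
B_c(x)=\sum_{a,m,r}g_a(m\mid x)\int c_{a,m,r}(y)\,\nu_r(dy\mid x).
$$

**Proposition 5.1 (Bounded duality).** *If all $g_a(m\mid x)\ge\epsilon$, then $L_*(x)$, respectively $H_*(x)$, equals $\sup\{B_c(x):\|c\|\le10\epsilon^{-4}\}$.*

*Proof.* See Appendix C. ∎

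Put $\varphi_a(m)=\sum_r\int c_{a,m,r}\,d\nu_r$ and $f_r=\sum_{a,m}g_a(m)c_{a,m,r}$. With nuisances evaluated at $X$, the score of $c$ is
$$
\Gamma_c(O)=B_c(X)+\frac{\varphi_A(M)-\sum_m g_A(m)\varphi_A(m)}{\pi_A}+\frac{f_{A,M}(Y)-\int f_{A,M}\,d\nu_{A,M}}{\pi_A\,g_A(M)}.\tag{7}
$$

Let $\mathcal C$ be any nonempty class of certificates of bounded norm that is Borel in the breakpoints and values. Set
$$
\theta(x)=\sup_{c\in\mathcal C}B_c(x),\qquad\theta=\mathbb E\,\theta(X).
$$
The class in Proposition 5.1 gives $\theta=\mathbb EL_*$ or $\mathbb EH_*$. The single-threshold certificates in (9) below give $\theta=\mathbb EL_0$ or $\mathbb EH_0$, so our results also cover the bounds of [1].

Let $P_x$ be the law of $O$ given $X=x$. Let $\mathcal G_x$ be the set of $L_2(P_x)$ limits of $\Gamma_{c_n}$ along sequences in $\mathcal C$ with $B_{c_n}(x)\to\theta(x)$. Pathwise differentiability refers to the submodels $dP_h=(1+hs)\,dP$ with $s$ bounded and centred.

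**Theorem 5.2 (EIFs).** *The parameter $\theta$ is pathwise differentiable at $P$ if and only if $\mathcal G_x$ has a single element for almost every $x$. In that case these elements form a measurable function $\Gamma^*(O)$, and the EIF is $\Gamma^*-\theta$.*

*Proof.* See Appendix C. ∎

Only the optimal score has to be unique. For example, take the Makarov lower bound with continuous outcomes and $F_U(t\mid x)<F_V(t\mid x)$ for all $t$. Maximising thresholds escape to $\pm\infty$, so $\mathcal G_x=\{0\}$, although the condition of [1] fails.

### 5.2 Sequential orthogonal estimators

Let $b=\lceil\sqrt n\rceil$ and fix a small constant $\varsigma>0$. For $k=2b+1,\dots,n$, proceed as follows.

**(1) Learn a certificate.** Using any part of $O_1,\dots,O_{k-b-1}$, fit distributions $\hat\pi_a\ge\epsilon$, $\hat g_a\ge\epsilon$ and $\hat\nu_r$, and a measurable map $x\mapsto\hat c_k(x)\in\mathcal C$. Insert them into (7) to obtain $\hat\Gamma_k$.

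**(2) Standardise its score.** Let $\hat\sigma_k^2$ be the empirical variance of $\hat\Gamma_k$ over $O_{k-b},\dots,O_{k-1}$. With independent standard normals $Z_k$, put
$$
s_k=\max(\hat\sigma_k,\varsigma),\qquad\psi_k=\hat\Gamma_k(O_k)+(s_k^2-\hat\sigma_k^2)^{1/2}Z_k.
$$
Noise is added only when the score is nearly degenerate. The estimator and its standard error are
$$
\hat\theta=\frac{\sum_k\psi_k/s_k}{\sum_k1/s_k},\qquad\widehat{\mathrm{se}}=\frac{\sqrt{n-2b}}{\sum_k1/s_k}.
$$

Let $e_\pi(x)$, $e_g(x)$ and $e_\nu(x)$ be the largest errors of the fitted nuisances, with $e_\nu$ in Kolmogorov distance. Holding the fits of step $k$ fixed, define the product error and the regret by
$$
d_k=\mathbb E_X[e_\pi e_g+e_\pi e_\nu+e_ge_\nu],\qquad r_k=\theta-\mathbb E_XB_{\hat c_k(X)}(X)\ge0.
$$
Bars denote averages over $k$.

**Theorem 5.3 (Inference).** *Assume the product-rate condition $\bar d=o_p(n^{-1/2})$.*

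*(a) However the certificates are learned,*
$$
\liminf_n\Pr(\theta\ge\hat\theta-z_{1-\alpha}\widehat{\mathrm{se}})\ge1-\alpha.
$$
*Hence, with $z=z_{1-\alpha/2}$ and subscripts indicating the endpoint,*
$$
[\,\hat\theta_L-z\,\widehat{\mathrm{se}}_L,\ \ 1-\hat\theta_H+z\,\widehat{\mathrm{se}}_H\,]\tag{8}
$$
*contains the whole identified set with asymptotic probability at least $1-\alpha$.*

*(b) $(\hat\theta-\theta)/\widehat{\mathrm{se}}\to\mathcal N(0,1)$ in distribution if and only if $\bar r=o_p(n^{-1/2})$.*

*(c) Suppose $\bar r=o_p(n^{-1/2})$ and the average of $\mathbb E_X[e_\pi+e_g+e_\nu]$ is $o_p(1)$. If $\theta$ is pathwise differentiable with $\operatorname{Var}\Gamma^*\ge\varsigma^2$, then $\hat\theta$ is efficient:*
$$
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{k=1}^n\{\Gamma^*(O_k)-\theta\}+o_p(1).
$$

*Parts (a) and (b) also hold when $P$ changes with $n$.*

*Proof.* See Appendix D. ∎

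**Remark 5.4.** For the threshold rule of [1], the triangle inequality bounds the regret by the sum of the expectations in conditions (A) and (B) of their maximiser-stability assumption. Their uniqueness, separation, non-kink and equicontinuity conditions play no role in (a) or (b).

## 6 Illustration

We evaluate the gain analytically in the simulation design of [1], without running new simulations. There the mediator is binary, the laws $\nu_r$ are Gaussian, and treatment raises the mediator's log-odds by $2$. Thus $\delta=q_1-p_1$ lies in $(0,\frac{e-1}{e+1}]$.

Put $D=H_{01}+H_{10}\le1$. The conditional Makarov interval for indirect harm has width $1-\delta D$. Since $p_1+q_0=1-\delta$, equation (5) gives
$$
H_*-H_0\ \ge\ \max(p_1,q_0)\,D\ \ge\ \frac{1-\delta}{2}\,D\ \ge\ \frac{\delta D}{e-1}.
$$
So if (1) has width $W$, the sharp upper endpoint is lower by at least $(1-W)/(e-1)$. The lower endpoint is unchanged. Up to the numerical error in the oracle values reported in [1], we obtain:

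| Covariates | Oracle interval in [1] | Sharp upper endpoint |
|---|---|---|
| 3 | $[0.177,\,0.797]$ | $\le0.576$ |
| 5 | $[0.175,\,0.798]$ | $\le0.579$ |
| 10 | $[0.175,\,0.805]$ | $\le0.590$ |

## 7 Discussion

• **Conclusion:** Equation (3) gives everything that sequential ignorability implies about each FNA with a finite mediator. • **Practical implications:** Direct harm should be bounded within mediator levels. For indirect harm, large gains over (1) require a mediator with large atoms. • **Limitations:** Our inference covers finite mediators only, and we do not treat mediators with both atomic and continuous parts. The constant $112$ is not optimised. The set (8) may be conservative when the certificates are learned poorly.

## Appendix A. Sharp Bounds

We use the following selection theorem [15, Propositions 7.47 and 7.50]. Let $f$ be bounded and Borel on a Borel subset of a product of two standard Borel spaces, with nonempty sections. Then $x\mapsto\inf f(x,\cdot)$ is universally measurable, and a universally measurable $\eta$-minimiser exists for every $\eta>0$. Such maps agree almost everywhere with Borel maps.

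Define
$$
(e^U_t(y),e^V_t(y))=\begin{cases}(\mathbf 1\{y\le t\},\,-\mathbf 1\{y\le t\})&\text{if }\ell(y,y')=\mathbf 1\{y<y'\},\\(-\mathbf 1\{y<t\},\,\mathbf 1\{y\le t\})&\text{if }\ell(y,y')=\mathbf 1\{y\ge y'\}.\end{cases}
$$
In both cases,
$$
e^U_t(U)+e^V_t(V)\le\ell(U,V)\qquad\text{for all }t\in[-\infty,\infty).\tag{9}
$$

The next lemma is classical [5, 6]. We recall the proof because we reuse (10).

**Lemma A.1.** *Over couplings of $U\sim\sigma$ and $V\sim\tau$, the infimum of the mass of $\{U<V\}$ is $L=L(\sigma,\tau)$, and that of $\{U\ge V\}$ is $H=H(\sigma,\tau)$.*

*Proof.* Integrating (9) gives the lower bounds. For the converse, normalise the masses to one. Write $U=F_U^{-1}(R_U)$ and $V=F_V^{-1}(R_V)$ with uniform ranks. Then
$$
\begin{aligned}
U<V&\ \Rightarrow\ R_U\le F_U(U)\le F_V(U)+L<R_V+L,\\
U\ge V&\ \Rightarrow\ R_V\le F_V(V)\le F_U(U-)+H\le R_U+H.
\end{aligned}\tag{10}
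$$
Taking $R_U=R_V+L \bmod 1$ gives $\Pr(U<V)\le L$. Taking $R_V=R_U+H+\eta \bmod 1$ gives $\Pr(U\ge V)\le H+\eta$. ∎

**Proof of Lemma 4.2.** The first independence in Assumption 4.1 removes the conditioning on $A=a$ from the second. So $Y_r\perp M(a)\mid X$. By consistency, $M(a)\sim g_a$. Also, $Y(a,m)$ has the same law given $X$ as given $(A=a,M(a)=m,X)$, namely $\nu_{a,m}$.

Conversely, given $X$, draw the potential variables from the admissible law and draw $A$ independently with probabilities $\pi_a(X)$. Define $M$ and $Y$ by consistency. Both independences hold and $O\sim P$. ∎

**Proof of Theorem 4.3.**

*Step 1: validity.* Fix $x$ and an admissible law. Put $w^r_{ij}(y)=\Pr(M(0)=i,M(1)=j\mid Y_r=y)$. Since $Y_r$ is independent of each mediator, a version of $w^r$ takes values in $\Pi(p,q)$. Its mean is the law of the mediator pair, so (2) holds.

On a cell with $u\ne v$, the pair $(U,V)$ couples $\rho^u_{ij}$ and $\rho^v_{ij}$. On a cell with $u=v$, we have $U=V$. Lemma A.1 gives $\Pr(U<V)\ge L_*$ and $\Pr(U\ge V)\ge H_*$.

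*Step 2: sharpness.* We glue along the mediator pair, in the manner of [16]. Given $w\in\mathcal W(x)$, draw $(M(0),M(1))\sim\bar w$. On cell $(i,j)$, draw $(Y_r)_r$ from any joint law with marginals $\rho^r_{ij}/\bar w_{ij}$. Then
$$
\Pr(M(0)=i,\,Y_r\in dy)=\sum_jw^r_{ij}(y)\,\nu_r(dy)=p_i\,\nu_r(dy),
$$
and likewise for $M(1)$. So the law is admissible. Choosing the couplings of Lemma A.1 cell by cell shows that $L_*$ and $H_*$ are the infima of $\Pr(U<V)$ and $\Pr(U\ge V)$ over admissible laws. Each admissible law couples $F_U$ and $F_V$, so $L_*\ge L_0$ and $H_*\ge H_0$.

*Step 3: covariates.* The pairs $(x,Q)$ with $Q$ admissible at $x$ form a Borel set, and $Q\mapsto Q(U<V)$ is Borel. The selection theorem and Lemma 4.2 give models approaching either endpoint. Mixtures of admissible laws are admissible, so the identified set is convex. This proves (a).

*Step 4: discretisation.* Move a threshold outside $\mathcal T$ down to the nearest point of $\mathcal T\cup\{-\infty\}$. In cell $(i,j)$, this lowers the expression defining $L$ or $H$ by at most the mass of one gap under $\rho^u_{ij}$ or $\rho^v_{ij}$. That mass is at most $p_i\eta$, so the total loss is at most $K\eta$.

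Partition $\mathbb R$ into the points of $\mathcal T$ and the gaps. Averaging $w^r$ over each piece under $\nu_r$ preserves (2) and the restricted objective. Thus $2K(2|\mathcal T|+1)$ matrices in $\Pi(p,q)$ suffice. One auxiliary variable per cell linearises the maxima. ∎

**Proof of Corollary 4.4.** (a) Given $M(0)=m$, we have $U\sim\nu_{1,m}$ and $V\sim\nu_{0,m}$. So Lemma A.1 gives "$\ge$" in (4).

Now start from any admissible law. For each $m$, redraw $Y(0,m)$ given $Y(1,m)$ with fresh randomness, according to a coupling from Lemma A.1. The pair $(Y(1,m),Y(0,m))$ is independent of each mediator, so the law stays admissible. The direct FNA approaches either bound while the indirect FNA is unchanged. Convexity completes the proof.

(b) Assume $\delta=q_1-p_1\ge0$, and put $\beta=\min(p_1,q_0)$. Then $\min(p_0,q_1)=\beta+\delta$ and $F_U-F_V=\delta(\nu_{1,1}-\nu_{1,0})$. The constant family with $w_{01}=\delta$ and $w_{10}=0$ has value $\delta L(\nu_{1,1},\nu_{1,0})=L_0$. Hence $L_*=L_0$.

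For the upper endpoint, an off-diagonal cell contributes
$$
\bar w_{ij}-H(\rho^u_{ij},\rho^v_{ij})=\inf_t\{\rho^v_{ij}(t,\infty)+\rho^u_{ij}(-\infty,t)\}.
$$
Since $w^r_{ij}\le\min(p_i,q_j)$, this is at most $\min(p_i,q_j)(1-H_{ij})$. The constant family with $w_{01}=\beta+\delta$ and $w_{10}=\beta$ gives equality in both cells. For atomless outcomes, $H_0=\delta H_{01}$. Equation (5) follows from $1-\delta-2\beta=|p_1-q_0|$. ∎

## Appendix B. Distance to the Makarov Bounds

We match the ranks of $U$ and $V$ in blocks arranged around a cycle. Conditioning on one potential outcome displaces a mass of at most $\omega$. We send this mass back around the cycle, so that neither mediator marginal changes. Throughout, $\delta=1/28$, and inequalities between arrays are entrywise.

**Lemma B.1 (Routing).** *Let $\alpha,\beta$ be probability vectors on $[K]$ with entries at most $\delta$. Let $I=[K]$ or $I=[K]\setminus\{m\}$. Consider pairs $f,h\in\mathbb R^I$ with equal sums and with $|f|\le\kappa\alpha$, $|h|\le\kappa\beta$ for some $\kappa$. There is a linear map $\Phi$ on these pairs such that $\Phi(f,h)$ is an $I\times I$ matrix with zero diagonal, row sums $f$, column sums $h$, and*
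$$
|\Phi(f,h)|\le4\kappa\,\alpha\otimes\beta.
$$

*Proof.* Let $\alpha',\beta'$ be the normalised restrictions to $I$. Their entries are at most $\delta'=\delta/(1-\delta)$. The matrix
$$
f\otimes\beta'+\alpha'\otimes h-\Big(\sum_if_i\Big)\alpha'\otimes\beta'
$$
has margins $(f,h)$ and absolute value at most $3\kappa\,\alpha'\otimes\beta'$. Its diagonal $d$ satisfies $|d|\le3\delta'\kappa\min(\alpha',\beta')$.

Keep the off-diagonal part, repeat the construction with $(d,d)$, and sum the resulting series. Each step is linear. The sum has the required margins and is bounded by
$$
\frac{3\kappa}{1-3\delta'}\,\alpha'\otimes\beta'\le\frac{3\kappa}{(1-4\delta)(1-\delta)}\,\alpha\otimes\beta\le4\kappa\,\alpha\otimes\beta.\qquad∎
$$

**Lemma B.2 (Cyclic matching).** *Let $N\ge2$ and $N\omega\le\delta$. For each $m$, let $Z_m$ be a random vector of prescribed law, with labels $S_m,T_m\in\mathbb Z/N\mathbb Z$ that are functions of $Z_m$. Suppose*
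$$
\sum_mp_m\Pr(S_m=k)=\sum_mq_m\Pr(T_m=k)=1/N\quad\text{for all }k.
$$
*Then there is a joint law with $M(0)\sim p$ and $M(1)\sim q$ under which each $Z_m$ has its prescribed law and is independent of each $M(a)$, and*
$$
T_{M(1)}-S_{M(0)}\in\{0,1\}\quad\text{almost surely}.
$$

*Proof.* Put $\alpha_k(m)=Np_m\Pr(S_m=k)$ and $\beta_l(m)=Nq_m\Pr(T_m=l)$. These are probability vectors with entries at most $\delta$. An *edge* is a pair $e=(k,l)$ with $l\in\{k,k+1\}$. There are $2N$ edges.

*Step 1: a coupling on each edge.* Let $d(i)=\alpha_k(i)\beta_l(i)$. Using Lemma B.1 with $I=[K]$ and $\kappa=\delta$, set
$$
G_e=\alpha_k\otimes\beta_l-\operatorname{diag}(d)+\Phi(d,d).
$$
Then $G_e\in\Pi(\alpha_k,\beta_l)$ has zero diagonal, and
$$
(1-4\delta)\,\alpha_k(i)\beta_l(j)\le G_e(i,j)\le(1+4\delta)\,\alpha_k(i)\beta_l(j)\quad(i\ne j).\tag{11}
$$
The matrix $\sum_eG_e/(2N)$ lies in $\Pi(p,q)$.

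*Step 2: the displaced mass.* Fix $m$ and a value $z$ of $Z_m$ whose labels $(s,t)$ have positive probability. Put
$$
\mu_k=Np_m\mathbf 1\{s=k\}-\alpha_k(m),\qquad\lambda_l=Nq_m\mathbf 1\{t=l\}-\beta_l(m).
$$
Both vectors sum to zero. Their partial sums $\bar\mu_k=\mu_1+\dots+\mu_k$ and $\bar\lambda_k$ are therefore $N$-periodic, and they lie in $[-\delta,\delta]$. Define
$$
\begin{aligned}
a_{(k,k)}&=-a_{(k,k+1)}=2\bar\lambda_k-\bar\mu_{k-1}-\bar\mu_k,\\
b_{(k,k)}&=-b_{(k-1,k)}=\bar\lambda_{k-1}+\bar\lambda_k-2\bar\mu_{k-1}.
\end{aligned}
$$
Then $|a_e|,|b_e|\le4\delta$. Substitution shows that on both kinds of edge,
$$
a_e-\lambda_l=b_e-\mu_k.\tag{12}
$$

*Step 3: conditional couplings.* Let $\varrho_e$ and $\chi_e$ be row $m$ and column $m$ of $G_e$, normalised to sum to one. If that row vanishes, then $\mu_k=0$ and we omit the terms containing $\varrho_e$. We treat a vanishing column likewise. Let $\mathbf 1_m$ be the $m$th unit vector, and let primes denote normalised restriction to $I=[K]\setminus\{m\}$. Using Lemma B.1 on $I$, define
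$$
G^{m,z}_e=G_e+\mu_k\,\mathbf 1_m\otimes\varrho_e+\lambda_l\,\chi_e\otimes\mathbf 1_m+\Phi\big(a_e\alpha_k'-\lambda_l\chi_e,\ b_e\beta_l'-\mu_k\varrho_e\big).
$$
The two arguments of $\Phi$ have equal sums by (12). By (11) we may take $\kappa=6\delta$, since $4\delta/(1-\delta)+\delta(1+4\delta)\le6\delta$. These matrices have four properties.

1. Row $m$ of $G_e^{m,z}$ is $Np_m\mathbf 1\{s=k\}\varrho_e$, and column $m$ is $Nq_m\mathbf 1\{t=l\}\chi_e$.
2. All entries are nonnegative. The diagonal is zero, and the off-diagonal entries in $I\times I$ are at least $(1-4\delta-24\delta)\alpha_k(i)\beta_l(j)=0$.
3. The matrix $\sum_eG_e^{m,z}/(2N)$ lies in $\Pi(p,q)$. Indeed, the row sums indexed by $I$ change by $a_e\alpha_k'$, which cancels over the two edges starting at $k$. The sum of row $m$ changes by $2\sum_k\mu_k=0$ in total. The same argument applies to columns.
4. $\mathbb E\,G_e^{m,Z_m}=G_e$, because the correction is linear in $(\mu,\lambda)$, which has mean zero.

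*Step 4: the joint law.* Draw $(e,i,j)$ with probability $G_e(i,j)/(2N)$, and set $(M(0),M(1))=(i,j)$. Given this triple, draw the $Z_m$ independently, with densities $G^{m,z}_e(i,j)/G_e(i,j)$ relative to their prescribed laws.

By properties 2 and 4, these are probability densities, and the numerator vanishes almost surely when the denominator does. By property 3, $Z_m$ keeps its law, and the mediators have laws $p$ and $q$ given $Z_m$. By property 1, $(S_i,T_j)=e$ almost surely. ∎

**Proof of Theorem 4.5.**

*Upper bounds.* The claim is trivial if $\omega>1/112$. Otherwise $N=\lfloor1/(28\omega)\rfloor\ge4$, so $3/N\le105\,\omega$.

Let $Z_m=(Y(0,m),Y(1,m),\zeta_m)$ have independent components, with $\zeta_m$ uniform. Let $V_m$ be the component that equals $V$ when $M(0)=m$. Let $U_m$ be the component that equals $U$ when $M(1)=m$. Define
$$
R_{V,m}=(1-\zeta_m)F_V(V_m-)+\zeta_mF_V(V_m),
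$$
and define $R_{U,m}$ in the same way.

Whenever $M(0)\sim p$ is independent of each $Z_m$, the variable $R_V=R_{V,M(0)}$ is the distributional transform of $V$. Hence it is uniform, and $V=F_V^{-1}(R_V)$ almost surely [17]. The same holds for $R_U=R_{U,M(1)}$. Thus the labels $S_m=\lceil NR_{V,m}\rceil$ and $T_m=\lceil NR_{U,m}\rceil$ satisfy the hypothesis of Lemma B.2, and they still do after a common cyclic shift of the $T_m$. Write $S=S_{M(0)}$ and $T=T_{M(1)}$, with values in $[N]$.

Take $d=\lceil NL_0\rceil+1$. Lemma B.2 gives an admissible law with $T-S\in\{d,d+1\}$ modulo $N$. If $S+d+1\le N$, then
$$
R_U>(S+d-1)/N\ge R_V+L_0,
$$
so $U\ge V$ by (10). Since $S$ is uniform, $L_*\le(d+1)/N\le L_0+3/N$.

Next take $d=\lceil NH_0\rceil+1$ and arrange $S-T\in\{d,d+1\}$ modulo $N$. If $T+d+1\le N$, then $R_V>R_U+H_0$, so $U<V$ by (10). Thus $H_*\le H_0+3/N$.

*Lower bounds.* Multiply the probabilities in Example 4.1 by $4\omega/3$. Place the remaining mass on new levels with $p_m=q_m\le\omega$ and outcome $1$. Then $L_0=0$, and the argument of that example gives $L_*\ge\omega/6$.

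For the other endpoint, take $p=q$ with largest entry $p_1=\omega$, and let $\nu_{1,m}$ be uniform on $(m,m+1)$. Then $H_0=0$. No unit with $M(0)=1$ can be harmed, so $H_*\ge\omega$. ∎

**Proof of Proposition 4.6.** By Fubini's theorem and consistency, $(M(a'),Y(a,M(a')))$ has conditional law $g_{a'}(dm)\nu_{a,m}(dy)$ for each pair $(a,a')$ used. Lemma A.1 then gives validity. For direct sharpness, construct $(Y(1,m),Y(0,m))$ for every $m$ by the rank shifts of that lemma. Use one uniform variable $\xi$, independent of both mediators.

For the other pathways, cut $\mathbb R$ into $J$ intervals of equal mass under $(g_0+g_1)/2$. Let $\xi=(\xi_1,\dots,\xi_J)$ consist of independent uniforms. For $m$ in interval $k$, let $Y(a,m)$ be the $\xi_k$-quantile of $\nu_{a,m}$. Let $F_U^\xi$ and $F_V^\xi$ be the images of $g_1$ and $g_0$ under the relevant response functions.

The mass that $F_U^\xi$ gives to a half-line is a sum of $J$ independent terms in $[0,2/J]$. Its mean is the mass under $F_U$, and its variance is at most $1/J$. Bracketing by finitely many quantiles gives $\mathbb E\sup_t|F_U^\xi(t)-F_U(t)|\to0$ as $J\to\infty$, and likewise for $V$.

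Given $(x,\xi)$, couple $F_U^\xi$ and $F_V^\xi$ as in Lemma A.1. Then draw $M(1)$ from $g_1$ conditioned on producing $U$, and $M(0)$ from $g_0$ conditioned on producing $V$. Each $M(a)$ has law $g_a$ given $\xi$. Drawing $A$ independently given $X$ yields a model satisfying the assumptions. Both $L$ and $H$ are 1-Lipschitz in each argument for the Kolmogorov distance. By dominated convergence, these models approach the endpoints of (1). ∎

## Appendix C. Efficient Influence Functions

**Proof of Proposition 5.1.** Integrating (6) under admissible laws shows that $B_c$ is at most $L_*$, respectively $H_*$. Let $\theta_{\mathcal T}\ge0$ be the value of the program in Theorem 4.3(b). It suffices to find $c$ with $B_c=\theta_{\mathcal T}$ and $\|c\|\le10\epsilon^{-4}$.

*Step 1: multipliers.* Linear programming duality gives probability vectors $\lambda_{ij}$ on $\mathcal T\cup\{-\infty\}$ and matrices $\Lambda^r$ with $\sum_r\Lambda^r=0$ such that
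$$
\theta_{\mathcal T}=\sum_r\int\min_{W\in\Pi(p,q)}\langle\Lambda^r+D^r(y),W\rangle\,\nu_r(dy).\tag{13}
$$
Here the $\Lambda^r$ are the multipliers of (2). On a cell with $u\neq v$,
$$
D^r_{ij}(y)=\sum_t\lambda_{ij}(t)\big[\mathbf 1\{r=u\}e^U_t(y)+\mathbf 1\{r=v\}e^V_t(y)\big].
$$
On a cell with $u=v$, we have $D^r_{ij}=\mathbf 1\{r=u\}\ell(0,0)$. Each $D^r_{ij}$ has supremum norm and total variation at most $1$. By (9), $\sum_rD^r_{ij}(y_r)\le\ell(y_u,y_v)$.

*Step 2: bounding the multipliers.* Project each $\Lambda^r$ orthogonally onto the matrices with zero row and column sums. The removed parts have constant inner product with $\Pi(p,q)$ and sum to zero over $r$. So (13) is unchanged.

Insert $W=p\otimes q-\epsilon^2\Lambda^r/\|\Lambda^r\|_\infty\in\Pi(p,q)$, with $0/0=0$. This gives
$$
0\le\theta_{\mathcal T}\le2K-\epsilon^2\sum_r\|\Lambda^r\|_\infty.
$$
Hence every entry of $\Lambda^r$ has absolute value at most $2K/\epsilon^2$.

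*Step 3: potentials.* Each minimum in (13) equals the maximum of $\sum_ip_ia_i+\sum_jq_jb_j$ subject to $a_i+b_j\le\Lambda^r_{ij}+D^r_{ij}(y)$. This program has $2K$ variables and a totally unimodular constraint matrix. By [18, Theorem 10.5], if its right-hand side changes by at most $\Delta$ in each entry, every optimum is within $2K\Delta$ of a new optimum in the supremum norm.

Start from the zero optimum for right-hand side zero. Apply this fact successively along the ordered pieces determined by $\mathcal T$. We obtain optimal step functions $c_{0,i,r}=a_i$ and $c_{1,j,r}=b_j$. Their initial values are at most $2K(2K/\epsilon^2+1)$ in absolute value, and their total variation is at most $2K^3$. Since $K\le1/\epsilon$,
$$
\|c\|\le4K^2/\epsilon^2+2K+4K^3\le10\epsilon^{-4}.
$$
Summing the constraints over $r$ gives (6), and (13) gives $B_c=\theta_{\mathcal T}$. ∎

Below, $C$ depends only on $\epsilon$, $\varsigma$ and the norm bound of $\mathcal C$.

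**Lemma C.1.** *Let $\hat\Gamma_c$ be (7) with fitted nuisances. Then $|\hat\Gamma_c|\le C$, $|\hat\Gamma_c-\Gamma_c|\le C(e_\pi+e_g+e_\nu)$, and*
$$
|\mathbb E[\hat\Gamma_c\mid X=x]-B_c(x)|\le C(e_\pi e_g+e_\pi e_\nu+e_ge_\nu)(x).
$$

*Proof.* For a step function $f$, $|\int f\,d(\hat\nu_r-\nu_r)|$ is at most $e_\nu$ times the total variation of $f$. The first two claims follow from this and (7). Write $B_c=B(g,\nu)$, which is bilinear. Direct calculation shows that the bias equals
$$
\begin{aligned}
&\sum_{a,m}\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(g_a-\hat g_a)(m)\,\hat\varphi_a(m)\\
&\quad+\sum_{a,m}\Big(\frac{\pi_ag_a(m)}{\hat\pi_a\hat g_a(m)}-1\Big)\int\hat f_{a,m}\,d(\nu_{a,m}-\hat\nu_{a,m})-B(g-\hat g,\nu-\hat\nu).
\end{aligned}
$$
Each term obeys the stated bound. ∎

**Proof of Theorem 5.2.** By Helly's selection theorem, every sequence in $\mathcal C$ has a pointwise convergent subsequence. Its scores converge in $L_2(P_x)$ by dominated convergence. So the closure $\mathcal K_x$ of the set of scores is compact. Since $B_c(x)=\mathbb E_x\Gamma_c$, the set $\mathcal G_x$ consists of the elements of $\mathcal K_x$ with the largest mean.

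Along $P_h$, the nuisances move by $O(h)$ uniformly. Apply Lemma C.1 with $P_h$ as the truth and $P$ as the fit. It gives $B_{c,h}(x)=B_c(x)+h\operatorname{Cov}_x(\Gamma_c,s)+O(h^2)$, uniformly in $c$ and $x$. Hence
$$
\theta_h(x)=\max_{G\in\mathcal K_x}\{\mathbb E_xG+h\operatorname{Cov}_x(G,s)\}+O(h^2).
$$
As $h\to0$, all cluster points of the maximisers lie in $\mathcal G_x$. By dominated convergence, the right derivative of $\theta(P_h)$ at zero is therefore
$$
\mathbb E[\theta(X)s(O)]+\mathbb E\max_{G\in\mathcal G_X}\operatorname{Cov}_X(G,s).\tag{14}
$$
The left derivative has a minimum in place of the maximum.

Suppose $\theta$ is differentiable. Then the maximum and minimum agree almost surely for each $s$. Let $s$ range over the centred indicators of $\{A=a,M=m,Y\le t\}$ with $t$ rational. This countable family separates elements of $L_2(P_x)$ that have the same mean. So $\mathcal G_x$ is a singleton almost surely.

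Conversely, suppose it is a singleton. Choose measurable $1/n$-optimal certificates $c_n(x)$. By compactness, their scores converge in $L_2(P_x)$ for almost every $x$. Being bounded, they converge in $L_2(P)$ to a measurable version $\Gamma^*$. Both derivatives then equal $\mathbb E[(\Gamma^*-\theta)s]$. Bounded centred functions are dense in the centred part of $L_2(P)$, so $\Gamma^*-\theta$ is the EIF. ∎

## Appendix D. Asymptotics of the Sequential Estimator

**Proof of Theorem 5.3.** Put $n'=n-2b$, and let $\mathbb E_{k-1}$ denote expectation given the past. Lemma C.1 gives $|\mathbb E_{k-1}\psi_k-\theta+r_k|\le Cd_k$. Since $\varsigma\le s_k\le C$,
$$
\frac{\hat\theta-\theta}{\widehat{\mathrm{se}}}
=\underbrace{\frac1{\sqrt{n'}}\sum_k\frac{\psi_k-\mathbb E_{k-1}\psi_k}{s_k}}_{S_n}
-\underbrace{\frac1{\sqrt{n'}}\sum_k\frac{r_k}{s_k}}_{R_n}+o_p(1).\tag{15}
$$
Here $R_n\ge0$ is within constant factors of $\sqrt n\,\bar r$.

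Let $\sigma_k^2$ be the variance of $\hat\Gamma_k(O)$ given the fits. The score is bounded and is independent of the $b$ observations used for $\hat\sigma_k$. Hence $\mathbb E|\hat\sigma_k^2-\sigma_k^2|\le Cb^{-1/2}$.

The summands of $\sqrt{n'}S_n$ are martingale differences with bounded conditional third absolute moments. Their conditional variances are $1+(\sigma_k^2-\hat\sigma_k^2)/s_k^2$, whose average tends to $1$ in $L_1$. The martingale central limit theorem gives $S_n\to\mathcal N(0,1)$. No constant depends on $P$, so $P$ may change with $n$.

*Part (a).* Use $R_n\ge0$ in (15). A union bound over the two endpoints gives (8).

*Part (b).* Sufficiency follows from (15). Conversely, suppose $S_n-R_n\to\mathcal N(0,1)$. Then the nonnegative variable $\arctan S_n-\arctan(S_n-R_n)$ has mean tending to zero. Since $S_n$ is tight, $R_n=o_p(1)$.

*Part (c).* Take any deterministic sequence of measurable certificate maps with regret tending to zero. Every subsequence has a further subsequence along which the conditional regret vanishes almost everywhere. As in the proof of Theorem 5.2, the scores converge to $\Gamma^*$ in $L_2(P)$. Thus, for each $\eta>0$, every map with sufficiently small regret has its score within $\eta$ of $\Gamma^*$.

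Combine this with $\bar r=o_p(1)$, Markov's inequality over $k$, and Lemma C.1. It follows that the average of $\|\hat\Gamma_k-\Gamma^*\|_{L_2(P)}$ is $o_p(1)$. Put $\sigma^2=\operatorname{Var}\Gamma^*\ge\varsigma^2$. Then the averages of $|s_k-\sigma|$ and $s_k^2-\hat\sigma_k^2$ are also $o_p(1)$. By boundedness and orthogonality of martingale differences,
$$
S_n-\frac1{\sigma\sqrt{n'}}\sum_{k>2b}\{\Gamma^*(O_k)-\theta\}\to0\quad\text{in }L_2.
$$
Finally, $\sqrt n\,\widehat{\mathrm{se}}\to\sigma$ in probability, and the first $2b$ observations contribute $o_p(1)$ to the normalised sum. Substituting in (15) completes the proof. ∎
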